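\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\CBO}{\texorpdfstring{CB\textsuperscript{2}O}{CB2O}}

\title{\bfseries \CBO{} with a Fixed Swarm:\\ Linear Convergence to the Exact Bi-Level Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

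\begin{abstract}
\noindent
Consensus-based bi-level optimization (\CBO) is a derivative-free particle method that minimizes an upper-level objective over the global minimizers of a nonconvex lower-level objective. The existing guarantees fix an accuracy in advance, tune the method to it, and end when it is reached. They concern either a regularized mean-field equation or a smoothed particle method that needs more particles for higher accuracy. We analyze the algorithm as it is implemented, with a hard quantile. We prove that with a fixed number of particles, a fixed quantile level and a fixed step size, it converges linearly to the exact bi-level solution with any prescribed probability below one. If the solution is a nondegenerate minimizer of the lower-level objective, the weight parameter can be fixed too. With a geometrically increasing or an infinite weight parameter, the result covers sharp solutions that lie in a continuum of lower-level minimizers, as in basis pursuit. The original mean-field theorem excludes such problems. We use a local condition at the solution, and we show that some such condition is necessary. On finite horizons we need neither this condition nor any H\"older or inverse continuity estimate. The proof rests on a Lyapunov functional that combines the distance to the solution with a negative moment of the swarm.
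\end{abstract}

\tableofcontents

\section{Introduction}

Model selection in over-parameterized learning, sparse recovery and equality-constrained optimization all ask for the best point, by one criterion, among the exact minimizers of another. They are instances of the simple bi-level problem
\begin{equation}\label{eq:problem}
 \theta^*=\operatorname*{arg\,min}_{\theta\in\Theta}G(\theta),\qquad
 \Theta:=\operatorname*{arg\,min}_{\theta\in\R^d}L(\theta),
\end{equation}
in which the lower-level objective $L$ and the upper-level objective $G$ may be nonconvex and nonsmooth.

Garc\'ia Trillos, Li, Riedl and Zhu \cite{cb2o} introduced \CBO{} for this problem. In its implemented form with isotropic noise \cite[Algorithm~1]{cb2o}, $N$ particles are drawn independently from a law $\rho_0$ and updated by
\begin{equation}\label{eq:alg}
 \theta^i_{k+1}=\theta^i_k-\lambda\Delta t\,(\theta^i_k-m_k)+\sigma\sqrt{\Delta t}\,|\theta^i_k-m_k|\,\xi^i_k,
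\end{equation}
where $\lambda,\sigma,\Delta t>0$ and the $\xi^i_k$ are independent standard Gaussian vectors. For a quantile level $\beta\in(0,1)$, let $q_k$ be the $\lceil\beta N\rceil$-th smallest of the values $L(\theta^i_k)$. We call particle $i$ \emph{selected} if $L(\theta^i_k)\le q_k$. For a weight parameter $\alpha_k>0$, the consensus point is
\begin{equation}\label{eq:m}
 m_k=\frac{\sum_{i\text{ selected}}\theta^i_k\,e^{-\alpha_kG(\theta^i_k)}}{\sum_{i\text{ selected}}e^{-\alpha_kG(\theta^i_k)}}.
\end{equation}

The main convergence result of that paper \cite[Theorem~2.7]{cb2o} concerns the formal limit $N\to\infty$, $\Delta t\to0$ of a regularized version, whose selection threshold includes a slack $\delta_q>0$. Assume $2\lambda>d\sigma^2$, together with H\"older and inverse continuity conditions on $L$ and $G$. Given $\varepsilon>0$ and $\vartheta\in(0,1)$, the theorem provides $\delta_q$, $\beta$ and $\alpha$, all depending on $\varepsilon$, for which the mean-field law obeys
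\begin{equation}\label{eq:old}
 W_2^2(\rho_t,\delta_{\theta^*})\le W_2^2(\rho_0,\delta_{\theta^*})\,e^{-(1-\vartheta)(2\lambda-d\sigma^2)t}
 \qquad\text{until }\tfrac12W_2^2(\rho_t,\delta_{\theta^*})=\varepsilon .
\end{equation}
This leaves open whether a single run of \eqref{eq:alg} converges to $\theta^*$. The main obstacle is premature collapse. The noise vanishes at consensus, and over infinitely many steps a finite swarm draws many unrepresentative samples, any of which could make it contract around a wrong point. We show that the selection rule repairs such accidents.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, carries \eqref{eq:old} over to the implemented algorithm and removes the accuracy $\varepsilon$ from it. If $2\lambda>d\sigma^2+\lambda^2\Delta t$, it gives fixed $\beta$ and $N$ such that, with probability at least $1-\delta$, the empirical measures $\rho^N_k$ satisfy
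\begin{equation}\label{eq:new}
 W_2^2(\rho^N_k,\delta_{\theta^*})\le W_2^2(\rho^N_0,\delta_{\theta^*})\,e^{-(1-\vartheta)(2\lambda-d\sigma^2-\lambda^2\Delta t)k\Delta t}
 \qquad\text{for all }k\ge0 .
\end{equation}
One run therefore reaches every accuracy $\varepsilon$ within $O(\log(1/\varepsilon))$ function evaluations. If $L$ has a positive definite Hessian at $\theta^*$, a constant finite weight parameter suffices. With lower moments in place of $W_2^2$, the noise condition relaxes to $2\lambda>(d-2)\sigma^2$ for small $\Delta t$.

Second, the theorem covers solutions that are not isolated in $\Theta$, provided that $G$ grows linearly along $\Theta$ and the weight parameter increases geometrically or is infinite. Here both levels of \eqref{eq:problem} stay active at every scale. The assumptions of \cite[Theorem~2.7]{cb2o} force $\theta^*$ to be isolated; see Remark~\ref{rem:compare}.

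Third, we clarify the role of the local condition in Theorem~\ref{thm:main}. Proposition~\ref{prop:negative} shows that \eqref{eq:new} can fail under the assumptions of \cite[Theorem~2.7]{cb2o} alone. On any finite horizon, Theorem~\ref{thm:finite} gives the estimate without a local condition and without the H\"older and inverse continuity conditions.

\subsection{Related Works}

\paragraph{Related works in consensus-based bi-level optimization.}
The closest work after \cite{cb2o} is by Chao, Sun, Riedl, Khadiv and Etesami \cite{soft}. They replace the hard quantile by a smooth one, prove the analogue of \eqref{eq:old}, and transfer it to the time-discrete particle system by propagation of chaos. Their bound \cite[Theorem~3.3]{soft} holds at a finite time and contains an error of the form $C_{\mathrm{NA}}\Delta t+C_{\mathrm{MFA}}/N+\varepsilon$. Higher accuracy thus requires new hyperparameters, more particles and smaller steps. A different consensus method for multi-level problems, with several populations, appears in \cite{multi}.

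\paragraph{Related works in single-level consensus-based optimization.}
The method originates in \cite{pinnau}, and the analysis behind \eqref{eq:old} is due to \cite{fkr}. Mean-square bounds for the algorithm at finite times are proved in \cite{strong}. Long-time convergence to a neighborhood of the minimizer, for a modified dynamics, is proved in \cite{bianchi}. Consensus formation in finite time-discrete swarms is studied in \cite{hjk,bhw}. The choice of the best particle as consensus point and the use of fractional moments of the contraction factor both appear in \cite{bhw}.

\paragraph{Related works in evolution strategies.}
Linear convergence with a fixed population is known for several evolution strategies \cite{aag,tah,gissler}. From this literature we borrow two ideas: the potential function should penalize a step size that is too small, and selection on a slope should make the step size grow. \CBO{} has no adaptive step-size variable. It has $N$ noise scales $|\theta^i_k-m_k|$, which may differ by many orders of magnitude, and it selects according to two objectives. Our functional and our one-step estimates are designed for these two features.

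\subsection{Organization}

Section~\ref{sec:main} states the results. Section~\ref{sec:pf1} proves the finite-horizon theorem, and Section~\ref{sec:pf2} proves the main theorem. Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains two technical lemmas, the verification of the examples, and the counterexample.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for closed balls, $B_r:=B_r(0)$, and $\Vol$ for Lebesgue measure. The symbols $\avg_i$ and $\avg_{i\ne j}$ denote averages over particles and over ordered pairs of distinct particles. The empirical measure is $\rho^N_k=\avg_i\delta_{\theta^i_k}$. A function is quasi-convex on a convex set if its sub-level sets within that set are convex.

\section{The \CBO{} Algorithm and Main Theoretical Results}\label{sec:main}

\subsection{The \CBO{} Algorithm}

We study \eqref{eq:alg}--\eqref{eq:m} with no stopping criterion and a deterministic schedule $\alpha_k\in(0,\infty]$. For $\alpha_k=\infty$, the point $m_k$ is the selected particle with the smallest value of $G$, with ties broken by index. For $p>0$ and a standard Gaussian vector $\xi$, put
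\[
 a:=1-\lambda\Delta t,\qquad b:=\sigma\sqrt{\Delta t},\qquad A:=|ae_1+b\xi|,\qquad \mu_p:=\E A^p,\qquad V_k:=\avg_i|\theta^i_k-\theta^*|^p .
\]
For $p\ge1$ we have $V_k=W_p^p(\rho^N_k,\delta_{\theta^*})$. If $m_k$ were always equal to $\theta^*$, then $\E V_k$ would be multiplied by exactly $\mu_p$ in each step. We fix $p$ with $\mu_p<1$ and obtain every rate $\mu\in(\mu_p,1)$.

\begin{remark}[Choice of $\lambda$, $\sigma$ and $\Delta t$]
We have $\mu_2=1-(2\lambda-d\sigma^2-\lambda^2\Delta t)\Delta t$. The choice $p=2$, $\mu=1-(1-\vartheta)(1-\mu_2)$ leads to \eqref{eq:new}. For general $p$, Taylor expansion gives $\mu_p=1-\frac p2\big(2\lambda-(d+p-2)\sigma^2\big)\Delta t+o(\Delta t)$. Hence $\mu_p<1$ for some $p>0$ and all small $\Delta t$ whenever $2\lambda>(d-2)\sigma^2$.
\end{remark}

\subsection{Global Convergence on Finite Horizons}\label{sec:finite}

\begin{assumption}\label{asm:P}
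The functions $L$ and $G$ are continuous, $\theta^*\in\Theta$, and the following hold.
\begin{enumerate}[label=P\arabic*,leftmargin=35pt]
\item\label{P1} For every $r>0$ there is $g>0$ with $\{L\le L(\theta^*)+g,\ G\le G(\theta^*)+g\}\subset B_r(\theta^*)$.
\item\label{P2} $\Vol(\Theta)=0$.
\item\label{P3} The law $\rho_0$ has a bounded density and a finite $p$-th moment, and $\theta^*\in\operatorname{supp}\rho_0$.
\end{enumerate}
\end{assumption}

Condition \ref{P1} is well-posedness of Levitin--Polyak type. By compactness, it holds whenever \eqref{eq:problem} has a unique solution and $L$ or $G$ is coercive.

\begin{remark}[Comparison of assumptions]\label{rem:compare}
Conditions A1--A5 of \cite[Theorem~2.7]{cb2o} imply \ref{P1}. Indeed, fix a small $r$. By A3, a point whose value of $L$ is close enough to the minimum lies within distance $r$ of $\Theta$. By A5 and continuity, every such point outside $B_r(\theta^*)$ has $G>G(\theta^*)+G_\infty/2$, where $G_\infty>0$ does not depend on $r$. Letting $r\to0$ gives this inequality on all of $\Theta\setminus\{\theta^*\}$. So A1--A5 also force $\theta^*$ to be isolated in $\Theta$, which \ref{P1} does not.

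Condition \ref{P2} and the bounded density are not hypotheses of \cite[Theorem~2.7]{cb2o}, although their counterparts appear in the existence theorem \cite[Theorem~2.4]{cb2o}. We use them because the implemented algorithm has no slack $\delta_q$.
\end{remark}

\begin{theorem}[Convergence on finite horizons]\label{thm:finite}
Let Assumption~\ref{asm:P} hold, and let $\mu_p<\mu<1$, $\delta\in(0,1)$ and $K\in\mathbb N$. There is $\beta_0>0$ such that for each $\beta\in(0,\beta_0]$ there are $N_0$ and $\bar\alpha$ with the following property. If $N\ge N_0$ and $\alpha_k\ge\bar\alpha\log N$ for all $k$, then
\[
 \PP\big(V_k\le\mu^kV_0\text{ for all }k\le K\big)\ge1-\delta .
\]
\end{theorem}

\subsection{Global Linear Convergence to the Exact Solution}\label{sec:exact}

For the infinite horizon we add a condition on an arbitrarily small ball around $\theta^*$.

\begin{assumption}\label{asm:D}
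There are $r_0>0$ and $\kappa\ge1$ such that the following hold with $U:=B_{r_0}(\theta^*)$.
\begin{enumerate}[label=D\arabic*,leftmargin=35pt]
\item\label{D1} Every $x\in U\setminus\{\theta^*\}$ is of $L$-type or of $G$-type. The point $x$ is of \emph{$L$-type} if for each $\tau\in(0,1]$ there is a point $y$, equal to $\theta^*$ when $\tau=1$, such that $|y-x|\le2\tau|x-\theta^*|$, $L(y)\le L(x)$, and
\begin{equation}\label{eq:Ltype}
 L<L(x)\quad\text{on }B_{\tau|x-\theta^*|/\kappa}(y).
\end{equation}
It is of \emph{$G$-type} if the same holds with \eqref{eq:Ltype} replaced by
\[
 G\le G(x)-\tau|x-\theta^*|/\kappa\quad\text{on }B_{\tau|x-\theta^*|/\kappa}(y).
\]
\item\label{D2} For all $y\in B_{3r_0}(\theta^*)$, $q\ge L(y)$ and $0<r\le R$,
\[
 \Vol\big(\{L\le q\}\cap U\cap B_R(y)\big)\le\kappa\,(R/r)^d\,\Vol\big(\{L\le q\}\cap B_r(y)\big).
\]
\end{enumerate}
\end{assumption}

Condition \ref{D1} says that each point near $\theta^*$ is the tip of a possibly bent cone of descent for one of the two objectives. Condition \ref{D2} excludes cusps of the sub-level sets of $L$, but allows these sets to be arbitrarily thin tubes.

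\begin{theorem}[Linear convergence with a fixed swarm]\label{thm:main}
Let Assumptions~\ref{asm:P} and~\ref{asm:D} hold, and let $\mu_p<\mu<1$ and $\delta\in(0,1)$. Let $\varsigma=\varsigma(d,\lambda,\sigma,\Delta t)>1$ be the constant of Lemma~\ref{lem:step}. There is $\beta_0>0$ such that for each $\beta\in(0,\beta_0]$ there are $N_0$ and $\bar\alpha$ with the following property. Let $N\ge N_0$, and suppose that one of the following holds.
\begin{enumerate}[label=(\roman*),leftmargin=35pt]
\item\label{c1} $L$ is quasi-convex on $U$, all points of $U\setminus\{\theta^*\}$ are of $L$-type, and $\alpha_k\ge\bar\alpha\log N$ for all $k$.
\item\label{c2} $L$ is quasi-convex on $U$, $G$ is convex on $U$, and $\alpha_k\ge\bar\alpha\,\varsigma^k\log N$ for all $k$.
\item\label{c3} $\alpha_k=\infty$ for all $k$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
 \PP\big(V_k\le\mu^kV_0\text{ for all }k\ge0\big)\ge1-\delta .
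\end{equation}
\end{theorem}

Since $|m_k-\theta^*|^p\le\max_i|\theta^i_k-\theta^*|^p\le NV_k$, all particles and the consensus point converge linearly to $\theta^*$ on this event. In case \ref{c1} every hyperparameter may be constant. A geometric schedule, as in case \ref{c2}, is used in the experiments of \cite[Section~5.3]{cb2o}. The next result gives a practical criterion for Assumption~\ref{asm:D}.

\begin{proposition}[Sufficient conditions]\label{prop:examples}
Suppose that $L=\varphi\circ f\circ\Psi$ near $\theta^*$, where $\varphi$ is strictly increasing, $f$ is convex and $\Psi$ is a $C^1$-diffeomorphism. Suppose that for some $c_*,C_*,w>0$ and all $x$ near $\theta^*$,
\[
 c_*\dist(x,\Theta)^w\le f(\Psi(x))-f(\Psi(\theta^*))\le C_*|x-\theta^*|^w .
\]
Assume also one of the following.
\begin{enumerate}[label=(\alph*),leftmargin=35pt]
\item The point $\theta^*$ is isolated in $\Theta$.
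\item Near $\theta^*$, $G$ is the sum of a convex and a $C^1$ function, and $G(x)-G(\theta^*)\ge c_*|x-\theta^*|$ for $x\in\Theta$.
\end{enumerate}
Then Assumption~\ref{asm:D} holds for all small $r_0$. Under (a), all points of $U\setminus\{\theta^*\}$ are of $L$-type.
\end{proposition}

\begin{remark}[Examples]
Under Assumption~\ref{asm:P}, Theorem~\ref{thm:main} covers the following problems.
\begin{itemize}
\item \emph{Nondegenerate lower level.} If $L$ is $C^2$ near $\theta^*$ and $\nabla^2L(\theta^*)$ is positive definite, take $f=L$, $\Psi=\mathrm{Id}$ and $w=2$. Case \ref{c1} applies, with no further condition on $G$.
\item \emph{Basis pursuit.} Let $L(\theta)=|P\theta-z|^2$ with a matrix $P\ne0$, let $G(\theta)=\|\theta\|_1$, and let the solution be unique. A convex piecewise linear function with a unique minimizer on an affine space grows linearly there. So (b) holds and case \ref{c2} applies.
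\item \emph{Nonlinear equality constraints.} Let $L=|F|^2$, where $F$ is $C^1$, $F(\theta^*)=0$ and $DF(\theta^*)$ is surjective, and let $G$ satisfy (b). Complete $F$ to a local chart $\Psi$ and take $w=2$. Case \ref{c3} applies, although $L$ need not be quasi-convex on any ball around $\theta^*$.
\end{itemize}
\end{remark}

Assumption~\ref{asm:D} cannot simply be dropped.

\begin{proposition}[A local condition is needed]\label{prop:negative}
Let $G(\theta)=\theta_1$ and let $\rho_0$ be standard Gaussian. Fix $d,p,\lambda,\sigma,\Delta t$ and a countable family of schedules $(\alpha_k)$. There is a Lipschitz function $L$ such that Assumption~\ref{asm:P} and conditions A1--A5 of \cite{cb2o} hold, but for every $N$, every $\beta$ and every schedule in the family,
\[
 \PP\big(V_k=O(\mu^k)\text{ for some }\mu<1\big)=0 .
\]
\end{proposition}

\section{Proof Details for Section~\ref{sec:finite}}\label{sec:pf1}

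In Sections~\ref{sec:pf1} and~\ref{sec:pf2} we normalize $\theta^*=0$ and $L(0)=G(0)=0$, take $N\ge4$, and fix rates
\[
 \mu_p<\check\mu<\hat\mu<\mu .
\]
Constants may depend on $L,G,\rho_0,d,p,\lambda,\sigma,\Delta t$ and these rates. They never depend on $k$, $N$, the schedule or the particle positions.

Let $\mathcal F_k$ be generated by the initial positions and the $\xi^i_j$ with $j<k$. When we study one step, we drop the index $k$ and mark quantities at time $k+1$ by a prime. We write $\E_k$, $\PP_k$ and $\|\cdot\|_n$ for the expectation, probability and $L^n$ norm conditional on $\mathcal F_k$.

\subsection{Proof Sketch}

We describe the swarm by an outer scale $s$, which measures its distance to $\theta^*$, and an inner scale $h$, which detects collapse. Most particles have a noise scale between the two (Section~\ref{sec:scales}). Given the present, the new positions are independent Gaussians, so the new quantile is governed by a Gaussian mixture. As long as the functional $\Phi=s^p(s/h)^\gamma$ is bounded, this mixture puts enough selected particles near $\theta^*$ to keep the consensus point there (Section~\ref{sec:local}). A comparison with independent particles then proves Theorem~\ref{thm:finite}.

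\subsection{Time-Evolution of the Two Scales}\label{sec:scales}

Let $Y^i:=\theta^i-m$ and $R_{ij}:=|Y^i|+|Y^j|$, so that $R_{ij}\ge|\theta^i-\theta^j|$. For constants $\Lambda\ge1$ and $\gamma\in(0,1/4]$ fixed below, define
\begin{equation}\label{eq:scales}
 s:=\big(V+\Lambda|m|^p\big)^{1/p},\qquad H:=\avg_{i\ne j}R_{ij}^{-\gamma},\qquad h:=H^{-1/\gamma},\qquad \Phi:=s^{p+\gamma}H .
\end{equation}
Note that $|m|\le s$. The update \eqref{eq:alg} reads
\[
 Z^i:={\theta^i}'-m=aY^i+b|Y^i|\xi^i .
\]
If $\theta^i\ne\theta^j$, then $Z^i-Z^j$ is conditionally a nondegenerate Gaussian vector. By induction the particles are almost surely distinct at all times, so $s,H,h\in(0,\infty)$.

Put $A^i:=|ae^i+b\xi^i|$, where $e^i=Y^i/|Y^i|$, or $e^i=e_1$ if $Y^i=0$. By rotation invariance, the variables $A^i_k$ are independent copies of $A$, and those of step $k$ are independent of $\mathcal F_k$. We have $|Z^i|=A^i|Y^i|$, and hence
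\begin{equation}\label{eq:rec}
 |{\theta^i}'|\le A^i|\theta^i|+(1+A^i)|m| .
\end{equation}

\begin{lemma}[One-step moment bounds]\label{lem:step}
There are $n>1$ and $\Lambda\ge1$ such that
\begin{equation}\label{eq:V}
 \|V'\|_n\le\check\mu\,s^p .
\end{equation}
There is $\varsigma=\varsigma(a,b,d)>1$ such that for every $\gamma\in(0,1/4]$,
\begin{equation}\label{eq:H}
 H'\le JH\qquad\text{and}\qquad|m'-m|^\gamma H'\le\tilde J,
\end{equation}
where the random variables $J$ and $\tilde J$ satisfy $\|J\|_{1/(4\gamma)}\le\varsigma^\gamma$ and $\|\tilde J\|_{1/(4\gamma)}\le\varsigma^\gamma$.
\end{lemma}

\begin{proof}
Since $\|A^p\|_n\to\mu_p$ as $n\downarrow1$, there are $n>1$ and $\iota>0$ with $(1+\iota)\|A^p\|_n\le\check\mu$. Choose $C_\iota$ such that $(x+y)^p\le(1+\iota)x^p+C_\iota y^p$ for all $x,y\ge0$. By \eqref{eq:rec} and Minkowski's inequality,
\[
 \|V'\|_n\le\check\mu V+C_\iota\|(1+A)^p\|_n|m|^p .
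\]
This gives \eqref{eq:V} for large $\Lambda$.

Let $T_{ij}:=R_{ij}/|Z^i-Z^j|$ and $\Xi_{ij}:=1+(1+A^i)T_{ij}$. The first coordinate of $Z^i-Z^j$ is Gaussian with variance at least $b^2R_{ij}^2/2$. Hence $\PP_k(T_{ij}>t)\le2/(bt)$, and $\E_kT_{ij}^{1/2}$ is bounded in terms of $b$. The Cauchy--Schwarz inequality then gives $\E_k\Xi_{ij}^{1/4}\le\varsigma^{1/4}$ for some $\varsigma(a,b,d)>1$. Equivalently, $\|\Xi_{ij}^\gamma\|_{1/(4\gamma)}\le\varsigma^\gamma$.

Wherever $m'$ lies, we have $R_{ij}'\ge|Z^i-Z^j|$ and $|m'-m|\le R'_{ij}+|Z^i|$. Therefore
\[
 \frac{R_{ij}}{R'_{ij}}\le T_{ij}\le\Xi_{ij},\qquad
 \frac{|m'-m|}{R'_{ij}}\le1+A^iT_{ij}\le\Xi_{ij}.
\]
So \eqref{eq:H} holds with $J=H^{-1}\avg_{i\ne j}R_{ij}^{-\gamma}\Xi_{ij}^\gamma$ and $\tilde J=\avg_{i\ne j}\Xi_{ij}^\gamma$. Both are convex combinations of the $\Xi_{ij}^\gamma$ with $\mathcal F_k$-measurable weights, and Minkowski's inequality finishes the proof.
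\end{proof}

We fix $n$, $\Lambda$ and $\varsigma$ as in the lemma, and then fix $\gamma>0$ so small that
\begin{equation}\label{eq:gamma}
 \frac un+5\gamma\le1\quad\text{and}\quad\check\mu\,\varsigma^\gamma<\hat\mu,\qquad\text{where }u:=1+\frac\gamma p .
\end{equation}
By \ref{P3} and $\gamma<1$, the numbers $v:=\int|x|^p\,d\rho_0(x)$ and $E_0:=\iint|x-y|^{-\gamma}\,d\rho_0(x)\,d\rho_0(y)$ are positive and finite. By \eqref{eq:H}, the process $\varsigma^{-\gamma k}H_k$ is a nonnegative supermartingale, and $\E H_0\le E_0$. The maximal inequality gives
\begin{equation}\label{eq:Hmax}
 \PP\big(H_k>\bar H\varsigma^{\gamma k}\text{ for some }k\ge0\big)\le E_0/\bar H\qquad\text{for every }\bar H>0 .
\end{equation}

For $c\in(0,1)$, we call particle $i$ \emph{$c$-typical} if $ch\le|Y^i|\le s/c$.

\begin{lemma}[Typical particles]\label{lem:typical}
With $C_p:=4\cdot2^{1/p}$, we have $V\le s^p\le C_p^\gamma\Phi$. The fraction of particles that are not $c$-typical is at most $1/N+(2c)^p+(2c)^{\gamma/2}$.
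\end{lemma}

\begin{proof}
We have $\avg_i|Y^i|^p\le2^p(V+|m|^p)\le(2s)^p$. The power mean inequality gives $h\le(\avg_{i\ne j}R_{ij}^p)^{1/p}\le C_ps$, which proves the first claim. By Markov's inequality, the fraction of particles with $|Y^i|>s/c$ is at most $(2c)^p$. If $\ell\ge1$ particles have $|Y^i|<ch$, then $\frac{\ell(\ell-1)}{N(N-1)}(2ch)^{-\gamma}\le H=h^{-\gamma}$. Hence $(\ell-1)/N\le(2c)^{\gamma/2}$.
\end{proof}

We fix $c_0>0$ with $(2c_0)^p+(2c_0)^{\gamma/2}\le1/4$. At least half of the particles are then $c_0$-typical.

\subsection{Localization of the Consensus Point}\label{sec:local}

Let $\nu_i=\mathcal N(m+aY^i,b^2|Y^i|^2I)$ be the conditional law of ${\theta^i}'$. Put $\nu:=\avg_i\nu_i$ and $\rho':=\rho^N_{k+1}$. Let $\mathcal A$ be the class of sets $\{L\in I_1,\ G\in I_2\}$, where each of $I_1,I_2$ is an open or closed lower half-line, or $\emptyset$, or $\R$. For $\zeta\in(0,1)$, define the event
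\[
 \CS(\zeta)=\CS_k(\zeta):=\Big\{\sup_{S\in\mathcal A}|\rho'(S)-\nu(S)|\le\zeta\ \text{ and }\ \max_iA^i\le N\Big\}.
\]
By Lemma~\ref{lem:ulln} and the Gaussian tail of $A$, there are $C_\zeta,c_\zeta>0$ with
\begin{equation}\label{eq:S}
 \PP_k\big(\CS(\zeta)^c\big)\le C_\zeta e^{-c_\zeta N}.
\end{equation}
The bound in $\CS(\zeta)$ is uniform over $\mathcal A$. We may therefore apply it to sets that depend on the new positions.

\begin{proposition}[Localization]\label{prop:local}
Let $\bar\Phi,r,\varepsilon>0$. There is $\beta_1>0$ such that for each $\beta\in(0,\beta_1]$ there are $c_1\in(0,\beta/4]$, $N_1$ and $\bar\alpha_1$ with the following property. Suppose that $N\ge N_1$, $\alpha'\ge\bar\alpha_1\log N$, $\Phi\le\bar\Phi$ and $\zeta<c_1$. Then on $\CS(\zeta)$:
\begin{enumerate}[label=(\alph*),leftmargin=35pt]
\item $\nu(\{L\le q'\}\cap B_r)\ge c_1$;
\item the minimum of $G$ over the newly selected particles is attained only in $B_r$;
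\item the consensus point $\tilde m$ of the newly selected particles in $B_r$ satisfies $|m'-\tilde m|\le\min\{\varepsilon s,h,r\}$.
\end{enumerate}
In particular, $|m'|\le2r$.
\end{proposition}

\begin{proof}
\textbf{Preliminaries.} By Lemma~\ref{lem:typical}, \eqref{eq:scales} and \eqref{eq:V},
\begin{equation}\label{eq:apriori}
 s\le\bar s:=(C_p^\gamma\bar\Phi)^{1/p},\qquad \frac sh\le\big(\bar\Phi s^{-p}\big)^{1/\gamma},\qquad\int|x|^p\,d\nu(x)\le s^p .
\end{equation}
Suppose that $s\ge s_0>0$ and that $i$ is $c$-typical. Then $|m|\le\bar s$, and $|Y^i|$ lies in a compact subset of $(0,\infty)$ that depends only on $s_0$, $c$ and $\bar\Phi$. Hence
\begin{equation}\label{eq:density}
 \text{the density of $\nu_i$ is bounded above, and bounded away from zero on each ball $B_t$,}
\end{equation}
by constants that depend only on $s_0$, $c$, $\bar\Phi$ and, for the lower bound, $t$.

It follows that for each $t>0$ there is $\omega(t)>0$, depending only on $t$ and $\bar\Phi$, such that
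\begin{equation}\label{eq:ball}
 \nu(B_t)\ge\omega(t).
\end{equation}
Indeed, if $s^p\le t^p/2$, then $\nu(B_t)\ge1/2$ by Markov's inequality. Otherwise we apply \eqref{eq:density} to the $c_0$-typical particles.

\textbf{The quantile is low.} Take $g$ from \ref{P1} for the radius $r$. Choose $r_1\in(0,r]$ such that $L\le g$ and $G\le g/2$ on $B_{r_1}$, and set $\beta_1:=\omega(r_1)/2$. Since $\zeta\le\beta/2$, we have $\rho'(L\le g)\ge2\beta-\zeta\ge\beta$. Thus $q'\le g$. By \ref{P1}, every selected particle outside $B_r$ has $G>g$.

\textbf{Proof of (a) and (b).} Let $Q:=\{L\le q'\}$. Then $\nu(Q)\ge\rho'(Q)-\zeta\ge\beta/2$. If $s^p\le\beta r_1^p/4$, then Markov's inequality gives $\nu(Q\cap B_{r_1})\ge\beta/4$.

Suppose instead that $s^p>\beta r_1^p/4$. By Lemma~\ref{lem:typical} and \eqref{eq:apriori}, we can choose $c$, $N_1$ and $R$, depending on $\beta$, such that at most a fraction $\beta/8$ of the particles are not $c$-typical and $\nu(B_R^c)\le\beta/8$. The typical particles then contribute at least $\beta/4$ to $\nu(Q\cap B_R)$. By the upper bound in \eqref{eq:density}, $\Vol(Q\cap B_R)$ is at least a positive constant that depends on $\beta$. By \ref{P2}, $\Vol(\{L\le q\}\cap B_R)\to0$ as $q\downarrow0$. Hence $q'\ge\underline q(\beta)>0$. Since $L$ is continuous, $Q\supset B_{r_2}$ for some $r_2=r_2(\beta)\in(0,r_1]$.

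In both cases $\nu(Q\cap B_{r_1})\ge c_1:=\min\{\beta/4,\omega(r_2)\}$, which proves (a). Moreover, $\rho'(L\le q',\,G\le g/2)\ge c_1-\zeta>0$. So some selected particle has $G\le g/2$, and (b) follows.

\textbf{Proof of (c).} If $\alpha'=\infty$, or if all selected particles lie in $B_r$, then $m'=\tilde m$. Otherwise, each selected particle outside $B_r$ has normalized weight at most $e^{-\alpha'g/2}$ in \eqref{eq:m}. Therefore
\begin{equation}\label{eq:far}
 |m'-\tilde m|\le2Ne^{-\alpha'g/2}\max_i|{\theta^i}'| .
\end{equation}
Since $|Y^i|\le2N^{1/p}s$ and $A^i\le N$, in this case we also have
\[
 r<\max_i|{\theta^i}'|\le3N^{1+1/p}s .
\]
This bounds $s$ from below. By \eqref{eq:apriori}, $s/h$ is then at most a constant times a fixed power of $N$, and $s/r\le\bar s/r$. Hence
\[
 |m'-\tilde m|\le CN^{C}e^{-\alpha'g/2}\min\{\varepsilon s,h,r\}
\]
for a constant $C$. This gives (c) for large $\bar\alpha_1$.
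\end{proof}

\begin{lemma}[The first consensus point]\label{lem:init}
For $r>0$ there are $\beta_1,\bar\alpha_1>0$ such that for each $\beta\in(0,\beta_1]$, we have $\PP(|m_0|\le2r)\to1$ as $N\to\infty$, uniformly in $\alpha_0\ge\bar\alpha_1\log N$.
\end{lemma}

\begin{proof}
We use the preceding proof with $\nu=\rho_0$ and $\rho'=\rho^N_0$, to which Lemma~\ref{lem:ulln} applies. By \ref{P3}, \eqref{eq:ball} holds with $\omega(t)=\rho_0(B_t)$. Since $\rho_0$ is tight and has a bounded density, the volume argument again gives $q_0\ge\underline q(\beta)$. With probability tending to one we thus obtain (b) and \eqref{eq:far}. Then $|m_0|\le r+2Ne^{-\alpha_0g/2}(NV_0)^{1/p}$. The claim follows because $V_0\to v$ in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
For $r>0$, define $X^i_0:=|\theta^i_0|$ and $X^i_{k+1}:=A^i_kX^i_k+2r(1+A^i_k)$. These processes are independent and identically distributed, and their law does not depend on $\beta$, $N$ or the schedule. By dominated convergence, $\E(X^1_k)^p\to\mu_p^kv$ as $r\to0$. Fix $r\le1/2$ such that $\E(X^1_k)^p<\mu^kv$ for $1\le k\le K$. By the law of large numbers, the event
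\[
 \Omega_1:=\Big\{V_0\le2v\ \text{ and }\ \avg_i(X^i_k)^p\le\mu^kV_0\text{ for all }k\le K\Big\}
\]
has probability tending to one as $N\to\infty$. With $\bar H:=2E_0/\delta$, the event $\Omega_2:=\{\max_{k\le K}H_k\le\bar H\varsigma^{\gamma K}\}$ has probability at least $1-\delta/2$ by \eqref{eq:Hmax}.

Put $\bar\Phi:=(2v+\Lambda)^u\bar H\varsigma^{\gamma K}$ and $\varepsilon:=1$. Choose $\beta_0$, and then $\zeta$ and $\bar\alpha$, so that Proposition~\ref{prop:local} and Lemma~\ref{lem:init} apply with radius $r$. By that lemma and \eqref{eq:S}, the event $\Omega_3:=\{|m_0|\le2r\}\cap\bigcap_{k<K}\CS_k(\zeta)$ has probability tending to one. Thus $\PP(\Omega_1\cap\Omega_2\cap\Omega_3)\ge1-\delta$ for large $N$.

We work on this intersection. Suppose that $k<K$ and $|m_j|\le2r$ for all $j\le k$. By \eqref{eq:rec}, $|\theta^i_j|\le X^i_j$ for all $j\le k+1$. In particular $V_k\le2v$, so $\Phi_k\le\bar\Phi$. Proposition~\ref{prop:local} gives $|m_{k+1}|\le2r$. By induction, $V_k\le\avg_i(X^i_k)^p\le\mu^kV_0$ for all $k\le K$.
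\end{proof}

\section{Proof Details for Section~\ref{sec:exact}}\label{sec:pf2}

Throughout this section Assumptions~\ref{asm:P} and~\ref{asm:D} hold. Propositions~\ref{prop:examples} and~\ref{prop:negative} are proved in Appendix~\ref{app}.

\subsection{Proof Sketch}

We show that $\Phi$ contracts in conditional expectation. The main step is a dichotomy (Section~\ref{sec:dich}): with high probability, the new consensus point either is much closer to $\theta^*$ than the outer scale, or jumps by a large multiple of the inner scale. In the first case $s^p$ contracts, while $H$ grows little because $\gamma$ is small. In the second case the jump restores the noise, and $H$ drops by \eqref{eq:H}. An unrepresentative sample costs a factor polynomial in $N$ and has exponentially small probability. Such samples are absorbed into the expectation (Section~\ref{sec:drift}), so no union bound over time is needed.

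\subsection{A Dichotomy for the Consensus Point}\label{sec:dich}

We call a step \emph{$\bar\alpha_2$-admissible} if one of the following holds.
\begin{itemize}
\item The objectives are as in case \ref{c1}, and $\alpha'\ge\bar\alpha_2\log N$.
\item The objectives are as in case \ref{c2}, and $\alpha'\min\{1,h\}\ge\bar\alpha_2\log N$.
\item $\alpha'=\infty$, as in case \ref{c3}.
\end{itemize}

\begin{proposition}[Progress or jump]\label{prop:dich}
Let $\bar\Phi>0$, $\varepsilon\in(0,1)$ and $M>1$. There is $\beta_2>0$ such that for each $\beta\in(0,\beta_2]$ there are $\zeta$, $N_2$ and $\bar\alpha_2$ with the following property. If $N\ge N_2$, $\Phi\le\bar\Phi$ and the step is $\bar\alpha_2$-admissible, then on $\CS(\zeta)$,
\begin{equation}\label{eq:dich}
 |m'|\le2\varepsilon s,\qquad\text{or}\qquad|m'-m|\ge(M-1)h\ \text{ and }\ |m'|\le3\kappa s .
\end{equation}
\end{proposition}

\begin{proof}
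\textbf{Preliminaries.} We apply Proposition~\ref{prop:local} with $r=r_0$. Accordingly, we require $\beta_2\le\beta_1$, $\zeta<c_1$, $N_2\ge N_1$ and $\bar\alpha_2\ge\bar\alpha_1$. Put $x:=\tilde m\in U$ and $Q:=\{L\le q'\}$. Then
\begin{equation}\label{eq:xL}
 L(x)\le q' .
\end{equation}
This follows from quasi-convexity in cases \ref{c1} and \ref{c2}. In case \ref{c3}, $x$ is itself a selected particle.

Let $G_{\min}$ be the minimum of $G$ over the newly selected particles. In cases \ref{c2} and \ref{c3} we also have
\begin{equation}\label{eq:xG}
 G(x)\le G_{\min}+(\log N)/\alpha' .
\end{equation}
For $\alpha'=\infty$ this is Proposition~\ref{prop:local}(b). For finite $\alpha'$, let $w_i=e^{-\alpha'G({\theta^i}')}/\Sigma$ be the normalized weights that define $x$. By (b), $\Sigma\ge e^{-\alpha'G_{\min}}$. Convexity gives
\[
 G(x)\le\sum_iw_iG({\theta^i}')=\frac1{\alpha'}\Big(-\sum_iw_i\log w_i-\log\Sigma\Big),
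\]
and \eqref{eq:xG} follows because the entropy is at most $\log N$.

By Proposition~\ref{prop:local}(c), it suffices for \eqref{eq:dich} to rule out that
\begin{equation}\label{eq:bad}
 |x|>\varepsilon s\qquad\text{and}\qquad\big(\,|x-m|<Mh\ \text{ or }\ |x|>2\kappa s\,\big).
\end{equation}
Assume that \eqref{eq:bad} holds.

\textbf{Typical particles can improve on $x$.} For $c\in(0,1)$, put $\eta=\eta(c):=\min\{\varepsilon c/\kappa,\ c/(M+2)\}$ and
\[
 \CT:=\begin{cases}\{L<L(x)\}&\text{if $x$ is of $L$-type,}\\ \{G\le G(x)-\eta ch\}&\text{otherwise.}\end{cases}
\]
We claim that for each $c$-typical $i$, either $\nu_i(\CT)\ge1-c^p$, or there is a point $y$ with
\begin{equation}\label{eq:target}
 y\in Q\cap B_{3r_0},\qquad|y-m|\le|Y^i|/\eta,\qquad B_{\eta|Y^i|}(y)\subset\CT .
\end{equation}
Every point $y$ provided by \ref{D1} lies in $Q\cap B_{3r_0}$, by \eqref{eq:xL} and $|y|\le3|x|$.

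Suppose first that $|x-m|<Mh$. Take $y$ from \ref{D1} with $\tau=\min\{1,|Y^i|/|x|\}$. Since $|x|>\varepsilon s\ge\varepsilon c|Y^i|$, we have $\varepsilon c|Y^i|\le\tau|x|\le|Y^i|$. Hence
\[
 \tau|x|/\kappa\ge\eta|Y^i|\ge\eta ch,\qquad|y-m|\le2|Y^i|+Mh\le|Y^i|/\eta ,
\]
which gives \eqref{eq:target}.

Suppose next that $|x|>2\kappa s$. Take $\tau=1$ and $y=0$. We have $|x|/\kappa>2s\ge\eta|Y^i|\ge\eta ch$, so $B_{2s}\subset\CT$. If $|Y^i|\ge cs$, then $|y-m|\le s\le|Y^i|/\eta$, and \eqref{eq:target} holds. If $|Y^i|<cs$, then $B_s(m)\subset B_{2s}$ and Markov's inequality give $\nu_i(\CT)\ge\PP(A\le1/c)\ge1-c^p$. This proves the claim.

Let $\chi=\chi(\eta(c))\in(0,1/2]$ be the constant of Lemma~\ref{lem:gauss}. By the claim and that lemma, every $c$-typical $i$ satisfies
\begin{equation}\label{eq:hit}
 \nu_i(\CT)\ge\min\{\chi,1-c^p\},\qquad\nu_i(Q\cap\CT)\ge\chi\,\big(\nu_i(Q\cap U)-c^p\big).
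\end{equation}

\textbf{Case 1: $x$ is of $L$-type.} Take $c=c_0$, which does not depend on $\beta$. By \eqref{eq:hit}, $\nu(\CT)\ge\chi(\eta(c_0))/2$. We set $\beta_2:=\min\{\beta_1,\chi(\eta(c_0))/4\}$. Then $\rho'(\CT)\ge2\beta-\zeta\ge\beta$. So at least $\lceil\beta N\rceil$ new particles have $L<L(x)$. This means $q'<L(x)$, which contradicts \eqref{eq:xL}.

\textbf{Case 2: $x$ is not of $L$-type.} We are then in case \ref{c2} or \ref{c3}. Choose $c$ and $N_2$, now depending on $\beta$, such that
\[
 1/N_2+(2c)^p+(2c)^{\gamma/2}+c^p\le c_1/2 .
\]
Sum the second inequality of \eqref{eq:hit} over the $c$-typical particles and divide by $N$. By Lemma~\ref{lem:typical} and Proposition~\ref{prop:local}(a), we get $\nu(Q\cap\CT)\ge\chi c_1/2$. The set $Q\cap\CT$ belongs to $\mathcal A$. For $\zeta<\chi c_1/2$ it therefore contains a new particle, so $G_{\min}\le G(x)-\eta ch$. By \eqref{eq:xG}, $\eta ch\le(\log N)/\alpha'$. This contradicts admissibility once $\bar\alpha_2>1/(\eta c)$.
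\end{proof}

\subsection{Contraction of the Lyapunov Functional}\label{sec:drift}

\begin{proposition}[Drift inequality]\label{prop:drift}
Let $\bar\Phi>0$. There is $\beta_2>0$ such that for each $\beta\in(0,\beta_2]$ there are $N_3$ and $\bar\alpha_2$ with the following property. If $N\ge N_3$, $\Phi\le\bar\Phi$ and the step is $\bar\alpha_2$-admissible, then $\E_k\Phi'\le\hat\mu\,\Phi$.
\end{proposition}

\begin{proof}
By \eqref{eq:gamma}, we can fix a small $\varepsilon\in(0,1)$ and then a large $M>1$ such that
\begin{equation}\label{eq:epsM}
 \big(\check\mu+\Lambda(2\varepsilon)^p\big)^u\varsigma^\gamma+\big(1+\Lambda(3\kappa)^p\big)^u\varsigma^\gamma(M-1)^{-\gamma}<\hat\mu .
\end{equation}
We apply Proposition~\ref{prop:dich} with these values. Recall that $\Phi'=(V'+\Lambda|m'|^p)^uH'$. For a random variable $X\ge0$ and an event $F$, H\"older's inequality and \eqref{eq:gamma} give
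\[
 \E_k\big[X^uJ\,\mathbf 1_F\big]\le\|X\|_n^u\,\varsigma^\gamma\,\PP_k(F)^\gamma ,
\]
and the same holds with $\tilde J$ in place of $J$. We combine this with \eqref{eq:V} on three events that cover the sample space.

On $F_1:=\{|m'|\le2\varepsilon s\}$ we use $H'\le JH$ and obtain
\[
 \E_k[\Phi'\mathbf 1_{F_1}]\le\big(\check\mu+\Lambda(2\varepsilon)^p\big)^u\varsigma^\gamma\,\Phi .
\]
Let $F_2$ be the event that the second alternative in \eqref{eq:dich} holds. There, \eqref{eq:H} gives $H'\le\tilde J(M-1)^{-\gamma}H$. Hence
\[
 \E_k[\Phi'\mathbf 1_{F_2}]\le\big(1+\Lambda(3\kappa)^p\big)^u\varsigma^\gamma(M-1)^{-\gamma}\,\Phi .
\]
On $F_3:=\CS(\zeta)^c$ we use $H'\le JH$ and $|m'|^p\le NV'$. The latter holds because $m'$ is a convex combination of particles. By \eqref{eq:S},
\[
 \E_k[\Phi'\mathbf 1_{F_3}]\le(1+\Lambda N)^u\varsigma^\gamma\big(C_\zeta e^{-c_\zeta N}\big)^\gamma\,\Phi .
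\]
The last coefficient tends to zero as $N\to\infty$. By \eqref{eq:epsM}, the three bounds add up to at most $\hat\mu\Phi$ for large $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Choice of the hyperparameters.} Put $\bar H:=8E_0/\delta$ and $\bar\Phi:=8(2v+\Lambda)^u\bar H/\delta$. Choose $K$ such that
\begin{equation}\label{eq:K}
 C_p^\gamma\bar\Phi\,\hat\mu^k\le\mu^kv/2\qquad\text{for all }k\ge K .
\end{equation}
These three numbers do not depend on $\beta$, $N$ or the schedule. Choose $\beta_0$, and for $\beta\le\beta_0$ choose $N_0$ and $\bar\alpha$, such that the following hold for $N\ge N_0$.
\begin{itemize}
\item Theorem~\ref{thm:finite} applies with horizon $K$ and failure probability $\delta/2$.
\item The event $\Omega_0:=\{v/2\le V_0\le2v,\ |m_0|\le1\}$ has probability at least $1-\delta/8$. This is possible by Lemma~\ref{lem:init} and the law of large numbers.
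\item Proposition~\ref{prop:drift} applies with $\bar\Phi$, and $\bar\alpha\ge\bar\alpha_2\max\{1,\bar H^{1/\gamma}\}$.
\end{itemize}

\textbf{Main proof.} Define the stopping time
\[
 k_*:=\inf\big\{k\ge0:\ \Phi_k>\bar\Phi\hat\mu^k\ \text{ or }\ H_k>\bar H\varsigma^{\gamma k}\big\}.
\]
For $k<k_*$ we have $\Phi_k\le\bar\Phi$ and $h_k\ge\bar H^{-1/\gamma}\varsigma^{-k}$. The step from $k$ to $k+1$ is then $\bar\alpha_2$-admissible in each of the three cases. By Proposition~\ref{prop:drift}, the process
\[
 \mathbf 1_{\Omega_0\cap\{H_0\le\bar H\}}\ \hat\mu^{-(k\wedge k_*)}\,\Phi_{k\wedge k_*},\qquad k\ge0,
\]
is a nonnegative supermartingale. Its initial value is at most $(2v+\Lambda)^u\bar H=\delta\bar\Phi/8$. So it ever exceeds $\bar\Phi$ with probability at most $\delta/8$.

On $\Omega_0\cap\{k_*<\infty\}$, either this happens or the event in \eqref{eq:Hmax} occurs. The latter also has probability at most $\delta/8$. Thus $\PP(\Omega_0\cap\{k_*=\infty\})\ge1-3\delta/8$. On this event, Lemma~\ref{lem:typical} and \eqref{eq:K} give
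\[
 V_k\le C_p^\gamma\bar\Phi\,\hat\mu^k\le\mu^kV_0\qquad\text{for all }k\ge K .
\]
By Theorem~\ref{thm:finite}, $V_k\le\mu^kV_0$ for all $k\le K$ with probability at least $1-\delta/2$. This proves \eqref{eq:main}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The implemented \CBO{} algorithm converges linearly to the exact bi-level solution with a fixed number of particles, a fixed quantile level and a fixed step size. Its rate can be made arbitrarily close to that of a swarm attracted by the solution itself. The proof uses no continuity of the consensus point in the measure, so the instability of the hard quantile found in \cite{cb2o} is no obstacle.

The results have three limitations. The thresholds $\beta_0$ and $N_0$ are not explicit, and we claim no favorable dependence on $d$. They also depend on $\Delta t$, so we obtain no statement about the continuous-time dynamics. Finally, a smooth $G$ on a manifold $\Theta$ of positive dimension violates \ref{D1}. For such problems we have only Theorem~\ref{thm:finite}.

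\appendix
\section{Technical Lemmas and Deferred Proofs}\label{app}

\subsection{Technical Lemma for Section~\ref{sec:local}}

The following is the classical bracketing argument, for variables that need not be identically distributed.

\begin{lemma}\label{lem:ulln}
Let $\rho'$ be the empirical measure of $N$ independent random vectors, and let $\nu$ be the average of their laws. For $\zeta\in(0,1)$ and $\ell=\lceil4/\zeta\rceil$,
\[
 \PP\Big(\sup_{S\in\mathcal A}|\rho'(S)-\nu(S)|>\zeta\Big)\le8\ell^2e^{-N\zeta^2/2}.
\]
\end{lemma}

\begin{proof}
For $1\le j<\ell$, choose $t_j$ with $\nu(L<t_j)\le j/\ell\le\nu(L\le t_j)$. Consider the at most $2\ell$ sets $\emptyset$, $\R$, $(-\infty,t_j)$ and $(-\infty,t_j]$. Every lower half-line lies between two of them whose preimages under $L$ differ in $\nu$-measure by at most $1/\ell$. Do the same for $G$. Every $S\in\mathcal A$ then lies between two of at most $4\ell^2$ fixed sets, and the $\nu$-measures of these two differ by at most $\zeta/2$. By Hoeffding's inequality, $\rho'$ and $\nu$ differ by more than $\zeta/2$ on a fixed set with probability at most $2e^{-N\zeta^2/2}$. A union bound finishes the proof.
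\end{proof}

\subsection{Technical Lemma for Section~\ref{sec:dich}}

\begin{lemma}\label{lem:gauss}
Assume \ref{D2} with $\theta^*=0$. For each $\eta\in(0,1]$ there is $\chi(\eta)\in(0,1/2]$ with the following property. Let $t:=|Y^i|>0$, let $Q=\{L\le q\}$ for some $q$, and let $y\in Q\cap B_{3r_0}$ satisfy $|y-m|\le t/\eta$. Then
\[
 \nu_i\big(B_{\eta t}(y)\big)\ge\chi(\eta),\qquad\nu_i\big(Q\cap B_{\eta t}(y)\big)\ge\chi(\eta)\,\nu_i(Q\cap U).
\]
\end{lemma}

\begin{proof}
The mean of $\nu_i$ lies within distance $Dt$ of $y$, where $D:=1/\eta+|a|$. Put $f_0:=(2\pi b^2t^2)^{-d/2}$. On $B_{\eta t}(y)$, the density of $\nu_i$ is at least $f_0e^{-(D+1)^2/(2b^2)}$. This gives the first bound, and also
\[
 \nu_i\big(Q\cap B_{\eta t}(y)\big)\ge f_0\Vol\big(Q\cap B_{\eta t}(y)\big)\,e^{-(D+1)^2/(2b^2)} .
\]
On the shell $(j-1)t\le|z-y|\le jt$, the density is at most $f_0e^{-(j-1-D)_+^2/(2b^2)}$. Applying \ref{D2} with $r=\eta t$ and $R=jt$, we get
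\[
 \nu_i(Q\cap U)\le f_0\Vol\big(Q\cap B_{\eta t}(y)\big)\sum_{j\ge1}\kappa\,(j/\eta)^de^{-(j-1-D)_+^2/(2b^2)} .
\]
The series converges, so the two displays give the second bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
We may assume $\theta^*=0$ and $G(0)=0$. After absorbing an affine map into $f$ and a constant into $\varphi$, we may also assume $\Psi(0)=0$, $D\Psi(0)=I$ and $f(0)=0$. Under (b), write $G=G_1+G_2$, where $G_1$ is convex, $G_2$ is $C^1$, both vanish at $0$, and $\nabla G_2(0)=0$. Let $\ell$ be a Lipschitz constant of $G$ and of $G_1$ near $0$.

Fix a small $\iota\in(0,1/4]$. Take $r_0$ so small that the hypotheses hold on $B_{10r_0}$, and that $\Psi-\mathrm{Id}$, $\Psi^{-1}-\mathrm{Id}$ and, under (b), $G_2$ are $\iota$-Lipschitz there.

\textbf{Condition \ref{D1}.} For $x\in U\setminus\{0\}$ and $\tau\in(0,1]$, put $y:=\Psi^{-1}((1-\tau)\Psi(x))$. Then $|y-(1-\tau)x|\le3\iota\tau|x|$, so $|y-x|\le2\tau|x|$. Moreover, $y=0$ for $\tau=1$, and $L(y)\le L(x)$ by convexity of $f$. Let $z\in B_{\tau|x|/\kappa}(y)$. Put $c':=1$ under (a), and $c':=c_*/(2c_*+2\ell)$ under (b).

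Suppose that $\dist(x,\Theta)\ge c'|x|$. Under (a) this always holds for small $r_0$. Write $\Psi(z)=(1-\tau)\Psi(x)+\tau z'$, where $|z'|\le2|x|/\kappa$. For large $\kappa$,
\[
 f(z')\le C_*(4|x|/\kappa)^w<c_*(c'|x|)^w\le f(\Psi(x)).
\]
By convexity, $f(\Psi(z))<f(\Psi(x))$. So $x$ is of $L$-type.

Suppose now that (b) holds and $\dist(x,\Theta)<c'|x|$. Comparing $x$ with a nearest point of $\Theta$ gives $G(x)\ge c_*(1-c')|x|-\ell c'|x|=c_*|x|/2$. Write $z=(1-\tau)x+\tau z'$, where $|z'|\le(3\iota+1/\kappa)|x|$. Then $|z-x|\le3\tau|x|$, and
\[
 G(z)-G(x)\le\tau\big(G_1(z')-G_1(x)\big)+\iota|z-x|\le\tau|x|\Big(\ell(3\iota+1/\kappa)+4\iota-\frac{c_*}2\Big).
\]
For small $\iota$ and large $\kappa$, this is at most $-\tau|x|/\kappa$. So $x$ is of $G$-type.

\textbf{Condition \ref{D2}.} Let $y,q,r,R$ be as in \ref{D2}, and put $t:=r/(4R)$. Consider the map $z\mapsto\Psi^{-1}\big((1-t)\Psi(y)+t\Psi(z)\big)$. By convexity of $f$ and the Lipschitz bounds, it sends $\{L\le q\}\cap U\cap B_R(y)$ injectively into $\{L\le q\}\cap B_r(y)$. Its Jacobian determinant is at least $(t/4)^d$. Hence \ref{D2} holds for $\kappa\ge16^d$.
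\end{proof}

\subsection{Proof of Proposition~\ref{prop:negative}}

\begin{proof}
We hide a narrow well at a random location at each of a sequence of scales. This is a standard device for oracle lower bounds; see, e.g., \cite{ny}.

\textbf{Construction.} Let $\ell_0=1/4$ and $\ell_{j+1}=\ell_j^2$. Let $z_0=0$ and, given $z_0,\dots,z_j$, let $z_{j+1}$ be uniform in $B_{\ell_j/4}(z_j)$. These points are independent of the randomness of the algorithm. The balls $D_j:=B_{\ell_j}(z_j)$ satisfy $D_{j+1}\subset B_{\ell_j/2}(z_j)$ and shrink to a point $\theta^*$. Define
\[
 L(x):=\sum_{j\ge0}\min\big\{\ell_j,\ (2|x-z_j|-\ell_j)_+\big\}.
\]
The $j$-th term vanishes on $B_{\ell_j/2}(z_j)$ and equals $\ell_j$ outside $D_j$. The terms vary on disjoint open annuli, so $L$ is $2$-Lipschitz. We have $L(\theta^*)=0$, $L\ge\ell_j^2$ on $D_j\setminus D_{j+1}$, and $L\ge1/4$ outside $D_0$. Therefore
\[
 \tfrac14\min\{1,|x-\theta^*|^2\}\le L(x)\le2|x-\theta^*| .
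\]
This gives $\Theta=\{\theta^*\}$, Assumption~\ref{asm:P}, and conditions A1--A3 of \cite{cb2o}. Condition A4 holds because $G$ is linear. For the first part of A5, the point $\tilde\theta=\theta^*-re_1$ satisfies $|\theta-\tilde\theta|^2\le2r\,(G(\theta)-G(\tilde\theta))$ on $B_r(\theta^*)$. The second part of A5 is vacuous because $\Theta$ is a single point.

\textbf{Failure of linear convergence.} Fix $N$, $\lceil\beta N\rceil$ and a schedule. Let $L_j$ arise from $L$ by replacing each term of index $l>j$ by the constant $\ell_l$. Then $L_j$ depends only on $z_0,\dots,z_j$, and $L_j=L$ outside $D_{j+1}$. Run the algorithm on $L$ and on $L_j$ with the same randomness. The particle positions agree up to and including the first time that a particle lies in $D_{j+1}$. Given $z_0,\dots,z_j$, the run on $L_j$ is independent of $z_{j+1}$. Under the joint law we thus have
\[
 \PP\big(\text{some particle lies in $D_{j+1}$ at some time}\le k\big)\le N(k+1)(4\ell_j)^d .
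\]
For $k=k_j:=\lceil\ell_j^{-1/2}\rceil$, this bound tends to zero as $j\to\infty$.

If $V_k$ decays geometrically, then $V_{k_j}^{1/p}\le\ell_{j+1}/2$ for all large $j$. Since $|\theta^*-z_{j+1}|\le\ell_{j+1}/2$, some particle then lies in $D_{j+1}$ at time $k_j$. By Fatou's lemma, geometric decay has joint probability zero. By Fubini's theorem, it has probability zero for almost every sequence $(z_j)$. There are only countably many choices of $N$, $\lceil\beta N\rceil$ and the schedule, so one sequence works for all of them.
\end{proof}

\end{document}
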